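# How Much Can Reward-Free Pre-Training Help? A Quadratic Law for Worst-Case Tasks in Tabular Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free pre-training, such as compressing the policy space or learning an exploration policy, is meant to make every later task in the same environment cheaper to learn. We study how large the saving can be, environment by environment. We consider finite episodic environments with horizon $H$ and at least two actions, and we score a learner by its expected sub-optimality on the worst Bernoulli reward function.

Suppose that a learner with complete knowledge of the dynamics achieves error $\epsilon$ from $n$ episodes. We prove that a variant of Q-learning with no such knowledge achieves error $O(H\epsilon)$ from $\widetilde O(H^5\epsilon n^2)$ episodes, whatever the number of states and actions. The factor $H$ in the error is necessary. So is the budget $\epsilon n^2$, up to polylogarithmic factors, in environments of horizon $O(\log n)$ where one pre-trained policy delivers the gain.

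The quadratic gain disappears in two regimes. If the pre-trained learner fixes its sampling policies in advance, Q-learning matches its error from the same number of episodes, up to a factor $\widetilde O(H^{5/2})$. If $n$ exceeds a polynomial in the number of state-action pairs, a computationally unrestricted learner starting from scratch matches the error of every pre-trained learner up to a factor $5H$, using $10n$ episodes.

## 1 INTRODUCTION

Much of unsupervised Reinforcement Learning (RL) follows one plan. The agent studies its environment before any reward is specified and stores something useful, such as an exploration policy (Hazan et al., 2019), a set of skills (Eysenbach et al., 2019), or a policy cover (Amortila et al., 2024). When a task arrives, the stored object should reduce the number of episodes needed to solve it.

Mutti et al. (2022) give this plan a fully task-independent form. They compress the policy space of a known environment into finitely many representative policies, with the aim of helping on any reward function. They also bound the error of learning with the representatives. These bounds leave open whether the agent does better than one that skipped the compression.

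Minimax theory does not settle this. On the hardest environments of a given size, learning the rewards is already about as hard as learning everything. The case for compression, however, is that a particular environment may be much simpler than its size suggests. The comparison should therefore be made separately in each environment:

> *In a given environment, how many episodes can reward-free pre-training save over a learner that starts from scratch?*

To cover all forms of pre-training at once, we give the pre-trained learner the exact dynamics and unlimited computation. We then compare it with fixed algorithms that know nothing about the dynamics. Our results concern finite episodic environments with at least two actions, the unrestricted policy space, and the worst case over all Bernoulli reward functions.

The contributions are the following. First, we formalize the comparison (Section 3). We then prove that the gain is at most quadratic in every environment, at the price of a factor $O(H)$ in the error (Section 4). The proof reverses the logic of policy space compression: the existence of a fast learner forces the environment to have a small core, and an optimistic learner adapts to that core without being told about it. Next, we show that the quadratic gain is attained up to polylogarithmic factors, and that the factor $H$ cannot be removed (Section 5). Finally, we show that only horizon and logarithmic factors can be gained when the sampling policies are fixed in advance, or when the budget exceeds a polynomial in the size of the environment (Section 6). All proofs are in Appendix A.

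## 2 PRELIMINARIES

The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Controlled Markov Processes

An environment is a Controlled Markov Process (CMP) $\mathcal M$. It has a finite state space $\mathcal S$ split into layers $1,\dots,H$, a single initial state $s_1$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and a transition model $P$ that moves from each layer to the next. We write $x=(s,a)$ for a pair in $\mathcal X=\mathcal S\times\mathcal A$, and $PV(x)$ for the mean of $V$ at the next state. Value functions vanish after layer $H$.

A policy $\pi$ may be randomized and may depend on the earlier states and actions of the episode. Let $d^\pi(x)$ be the probability that it visits $x$, so that $\sum_xd^\pi(x)=H$. For $R\subseteq\mathcal X$, define
$$\mathrm{hit}(R)=\max_\pi \Pr{}^{\pi}(\text{the episode visits }R),\qquad \mathrm{occ}(R)=\max_\pi d^\pi(R)\le H\,\mathrm{hit}(R).$$

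### 2.2 Policy Optimization

A *task* is a function $r:\mathcal X\to[0,1]$. Each visit to $x$ returns an independent Bernoulli reward with mean $r(x)$. The performance of $\pi$ is $J(\pi)=\langle d^\pi,r\rangle$, and $J^*,V^*,Q^*$ are the optimal values. With $g(s,a)=V^*(s)-Q^*(s,a)\ge0$, telescoping gives
$$J^*-J(\pi)=\langle d^\pi,g\rangle.\tag{1}$$

A *learner* plays a given number of episodes with an unknown task, adapting to everything it observes, and outputs a policy $\hat\pi$. Its *error* is $\mathbb E[J^*-J(\hat\pi)]$. Its *regret* over $N$ episodes is $NJ^*$ minus its expected total reward. Outputting the behavior of a uniformly chosen episode turns regret $\mathrm{Reg}$ into error $\mathrm{Reg}/N$.

## 3 THE VALUE OF PRE-TRAINING

Whatever a reward-free phase produces can be computed from $\mathcal M$ and random bits. The following benchmark therefore covers every pre-training method.

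**Definition 3.1 (Pre-trained error).** A learner is *pre-trained* if it may depend arbitrarily on $\mathcal M$. We let $\epsilon_n(\mathcal M)$ be the infimum, over pre-trained learners with $n\ge1$ episodes, of the largest error over all tasks. A learner works *from scratch* if it does not depend on $P$.

A two-point argument (Appendix A.1) shows that, in every CMP,
$$\epsilon_n(\mathcal M)\ge c/\sqrt n.\tag{2}$$
On the other hand, $\epsilon_n(\mathcal M)$ can be small for $n$ far below $|\mathcal X|$. We ask how well a learner from scratch can do in terms of $\epsilon_n(\mathcal M)$.

## 4 THE GAIN IS AT MOST QUADRATIC

The learner from scratch is a variant of delayed Q-learning (Strehl et al., 2006). It only needs to store the pairs that it visits.

> **Algorithm 1** (Batched Q-learning)
>
> **Input:** budget $N$. Set $\iota=2\log(2HN)$.
>
> 1. Initialize $Q(x)=H-h+1$ in layer $h$, and always let $V(s)=\max_aQ(s,a)$.
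> 2. In each episode act greedily with respect to $Q$. For each visited pair record the target $y+V(s')$, where $y$ is the reward and $s'$ is the next state.
> 3. Split the visits to each pair $x$ into batches of sizes $1,4,9,\dots$. After the episode that completes batch $j$, set
> $$Q(x)\leftarrow\min\{Q(x),\ \text{mean target of the batch}+H\sqrt\iota/j\}.$$
>
> **Output:** the policy of a uniformly chosen episode.

**Theorem 4.1 (Quadratic Law).** *Suppose that some pre-trained learner with $n$ episodes has error at most $\epsilon$ on every task in $\mathcal M$. Let $L=\log(2HnN)$. On every task in $\mathcal M$, the regret of Algorithm 1 over $N$ episodes is at most*
$$C H\epsilon N+CH^{8/3}L^{3/2}\,(n\epsilon^2N)^{2/3}.$$
*In particular, its error is at most $CH\epsilon$ whenever $N\ge H^5L^{9/2}\,\epsilon n^2$.*

The bound does not depend on $|\mathcal S|$ or $|\mathcal A|$, even logarithmically. Taking $n=N$ gives a comparison of regrets.

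**Corollary 4.2.** *If some pre-trained learner has regret at most $B$ over $N$ episodes on every task in $\mathcal M$, then Algorithm 1 has regret at most $CH^{8/3}\log^{3/2}(2HN)\,B^{4/3}$ on every task in $\mathcal M$.*

### 4.1 A Learnable Environment Has a Small Core

The main step turns a learner into a structural property of the environment.

**Lemma 4.3 (Halving).** *Under the hypothesis of Theorem 4.1, let $R\subseteq\mathcal X$ have $\rho=\mathrm{hit}(R)\ge512\epsilon$. There is $Z\subseteq R$ with*
$$\mathrm{hit}(R\setminus Z)\le\rho/2,\qquad |Z|\le CH^3\,(1+n\epsilon^2/\rho)^2.$$

The two factors of the square have different origins. There cannot be many disjoint sets that are easy to reach, because a reward could be hidden in any of them. Once the small sets of this kind are removed, the remainder must be hard to reach, because random rewards on it would be too numerous to learn.

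Iterating the lemma gives a set $Z$ of $O(H^3\epsilon^2n^2)$ pairs that every policy leaves with probability below $512\epsilon$. The choices of a deterministic policy on $Z$ are described by a subset of $Z$. Hence there are $2^{|Z|}$ policies among which one is $512H\epsilon$-optimal for each task. In this sense, fast learning implies that the policy space can be compressed.

### 4.2 Optimism Adapts to the Core

Algorithm 1 competes with all possible cores at once.

**Lemma 4.4.** *Let $N_x$ be the number of visits of Algorithm 1 to $x$. For every CMP, task and $Z\subseteq\mathcal X$, its regret is at most*
$$HN\,\mathrm{hit}(\mathcal X\setminus Z)+CH\sqrt\iota\;\mathbb E\sum_{x\in Z}N_x^{2/3}+2 .$$

## 5 THE QUADRATIC GAIN IS ATTAINED

The square in Theorem 4.1 is necessary, even if the learner from scratch is allowed an error larger by any fixed power of $H$.

**Theorem 5.1 (Quadratic Gain).** *For every $b\ge1$ there is $C_b$ such that the following holds for all large integers $\ell$. Let $H=4\ell+2$, let $2^{-\ell}\le\epsilon\le H^{-b-3}$, and let $n=\lceil H^{C_b}2^\ell/\epsilon\rceil$. There is a family of two-action CMPs with horizon $H$ and a common state space such that:*

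1. *In each of them, a pre-trained learner with $n$ episodes has error at most $\epsilon$ on every task. Besides the family, it only needs to be given one deterministic policy.*
2. *Every learner from scratch with at most $H^{-3C_b}\epsilon n^2$ episodes has error above $H^b\epsilon$ on some task in some CMP of the family.*

Here $H=O(\log n)$, so all the powers of $H$ are polylogarithmic.

The construction is a $k\times k$ table of states, with $k=2^\ell$. The agent chooses a row and lands in a random cell of it. To learn the value of a cell it must visit that cell repeatedly, which takes about $k$ visits to the row. Comparing all rows thus takes about $k^2$ visits.

There is also a rarely available route, protected by a password, that leads to any chosen cell. The route is too rare to matter for the return. An agent that knows the password nevertheless uses it to inspect a few cells of each row, and then studies only the best row in full. The useful pre-trained policy here is a way of taking measurements.

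The loss in the error is also necessary.

**Proposition 5.2 (Horizon Factor).** *For all $H\ge3$, integers $k,N\ge1$ and $p\in(0,1]$, there is a family of two-action CMPs with $O(k+H)$ states in which*
$$\epsilon_n(\mathcal M)\le C\min\{p,\sqrt{pk/n}\}+CH/\sqrt n\quad\text{for all }n,$$
*while every learner from scratch with $N$ episodes has error at least $cH\min\{p,\sqrt{pk/N}\}$ on some task in some member.*

Take $p=\epsilon$, $n=\lceil H^2/\epsilon^2\rceil$ and $k\ge N$. The pre-trained error is $O(\epsilon)$, while the error from scratch is $\Omega(H\epsilon)$. Thus no budget depending only on $n,H,\epsilon$ can improve the order of the error in Theorem 4.1.

## 6 TWO REGIMES WITHOUT A QUADRATIC GAIN

### 6.1 Fixed Sampling Policies

A pre-trained learner has a *fixed design* if it plays its $n$ episodes independently, with policies chosen from $\mathcal M$ before any data are seen. It may process the data in any way. Examples are sampling from a maximum-entropy policy, sampling from a policy cover, and the off-policy optimization scheme of Mutti et al. (2022, Section 6.2).

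**Theorem 6.1 (Fixed Designs).** *Suppose that a pre-trained learner with a fixed design and $n$ episodes has error at most $\epsilon$ on every task in $\mathcal M$. Run the Q-learning algorithm of Jin et al. (2018) from scratch for $n$ episodes, with the bonus given in Appendix A.4. Its error on every task in $\mathcal M$ is at most $C\,(H\log(2Hn))^{5/2}\,\epsilon$.*

A larger gain therefore requires using the pre-trained knowledge adaptively, or through a design whose episodes are dependent.

### 6.2 Large Budgets

Once the budget is polynomial in the size of the environment, even adaptive use gains little.

**Theorem 6.2 (Oracle Inequality).** *There is a learner from scratch, given $\mathcal S,\mathcal A,H,n$ and unlimited computation, that plays at most $10n$ episodes and has error at most*
$$4H\,\epsilon_n(\mathcal M)+C\,\frac{\big(|\mathcal X|\log(|\mathcal X|n)\big)^{C}}{n}$$
*on every task in every CMP $\mathcal M$.*

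By (2), the bound is at most $5H\epsilon_n(\mathcal M)$ once $n$ exceeds a fixed polynomial in $|\mathcal X|$. The order of the factor $H$ is optimal, by Proposition 5.2 with $p=1$, $k=H^2$ and $N=10n$.

The proof does not compute $\epsilon_n(\mathcal M)$. It estimates the environment and runs the best pre-trained learner of a plausible model as a black box. Doing this with the original rewards would add a model error of order $\mathrm{poly}(|\mathcal X|)/\sqrt n$, which can dominate $\epsilon_n(\mathcal M)$. We instead give the black box temporal-difference errors as rewards. The additive error is then a product of two estimation errors, of order $1/n$.

## 7 DISCUSSION AND CONCLUSION

We compared pre-trained learners with learners from scratch in each tabular environment, for worst-case tasks. Up to horizon and logarithmic factors, pre-training can reduce a budget of $\epsilon n^2$ episodes to $n$, and no further. This gain is unavailable to fixed designs, and it vanishes at large budgets.

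### 7.1 Related Works

Mutti et al. (2022) introduced policy space compression, and Molaei et al. (2024) study its statistical cost. Reward-free exploration (Jin et al., 2020) bounds the cost of the reward-free phase when the task is later revealed exactly. We treat that phase as free and count the episodes needed to learn an unknown task.

Minimax analyses (Azar et al., 2017; Zhang et al., 2021) take the worst case over environments of a given size. Xie et al. (2021) give worst-case limits on fine-tuning from a reference policy. Ye et al. (2023) show that pre-training on a distribution of environments gives at most a constant-factor improvement asymptotically. Chen et al. (2024) obtain regret that depends on the number of reachable states. Our benchmark differs from all of these: it is the best learner tailored to the actual dynamics, at the actual budget. We are not aware of earlier guarantees against it.

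Several ingredients come from other work. The use of a maximal family of small disjoint sets resembles the bound of Nisan (1991) on certificate complexity by block sensitivity. The idea that a value can be estimated before a good policy is learned appears in Kearns et al. (2002) and Kong et al. (2020). Maiti et al. (2026) obtain a polynomial gain from adaptivity in linear bandits, which is the closest analogue of Theorem 5.1. Its lower bound uses priors with matching moments, as in Lepski et al. (1999) and Cai and Low (2011). Theorem 6.2 uses potential-based shaping (Ng et al., 1999) and inverse-count exploration bonuses (Ménard et al., 2021).

### 7.2 Limitations and Future Directions

The worst case over all tasks is essential. If the task is known in advance, a learner that knows the dynamics needs no episodes at all. Our results therefore do not limit pre-training for structured families of rewards. They also do not cover restricted policy classes, where learning from scratch can be exponentially hard even under good coverage (Krishnamurthy et al., 2025). We work with a finite horizon, whereas Mutti et al. (2022) use discounting.

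We do not claim that the power $H^5$ in Theorem 4.1, or the regret exponent $4/3$ in Corollary 4.2, is optimal. It also remains open whether Theorem 6.2 can be achieved efficiently, or with a remainder linear in $|\mathcal X|$.

## A Proofs

We use two standard facts throughout. For $|\alpha|\le1/4$, the KL divergence between Bernoulli laws with means $1/2$ and $1/2+\alpha$ is at most $4\alpha^2$, in either direction. By the chain rule, the KL divergence between two laws of a learner's transcript is the sum of the per-visit divergences, weighted by the expected visit counts under the first law. Transcripts include the learner's random bits.

### A.1 Proofs of Section 3

**Proof of (2).** Let a learner have error at most $\epsilon$ on all tasks. We may assume $\epsilon\le1/32$. Consider the two tasks that equal $1/2\pm8\epsilon$ at one pair $(s_1,a)$ and $1/2$ elsewhere. Let $u$ be the probability that $\hat\pi$ starts with $a$. The two errors are $8\epsilon(1-\mathbb E_+u)$ and $8\epsilon\,\mathbb E_-u$, so $\mathbb E_+u-\mathbb E_-u\ge3/4$. The KL divergence between the transcripts is at most $Cn\epsilon^2$. Pinsker's inequality gives $n\epsilon^2\ge c$. ∎

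### A.2 Proofs of Section 4

**Lemma A.1 (Random Signs).** *Let $R\subseteq\mathcal X$ and $0<\alpha\le1/4$. Draw independent uniform signs $(\sigma_x)_{x\in R}$, and let $r=1/2+\alpha\sigma$ on $R$ and $r=1/2$ elsewhere. Run a learner that has error at most $\epsilon$ on every task, and let $\mu_x$ be the conditional mean of $\sigma_x$ given the transcript. Then*
$$\epsilon\ \ge\ \alpha\Big(\frac{\mathrm{hit}(R)}2-\mathbb E\sum_{x\in R}d^{\hat\pi}(x)\mu_x\Big).$$

**Proof.** The output is a function of the transcript, so
$$\mathbb EJ(\hat\pi)=H/2+\alpha\,\mathbb E\sum_{x\in R}d^{\hat\pi}(x)\mu_x.$$

To bound $J^*$, follow a policy that attains $\mathrm{hit}(R)$ until it first selects a pair $x\in R$. Play $x$ if $\sigma_x=1$, and play a fixed different action otherwise. Then continue without consulting any sign. Every other sign met in the episode is independent of these decisions and contributes zero in expectation. The consulted sign contributes $\alpha/2$ in expectation. Thus $\mathbb EJ^*\ge H/2+\alpha\,\mathrm{hit}(R)/2$. ∎

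**Proof of Lemma 4.3.** Set
$$\tau=\rho/32,\qquad \alpha=128\epsilon/\rho\le1/4,\qquad w=\lceil 8H^2\rho^2n\alpha^2/\tau\rceil ,$$
so that $\alpha\tau=4\epsilon$. On any task, the learner visits $R$ at most $H\rho n$ times in expectation.

Choose a maximal family of disjoint sets $B_1,\dots,B_m\subseteq R$ with $|B_i|\le w$ and $\mathrm{occ}(B_i)\ge\tau$. Let $Z$ be their union.

*The set $Z$ is small.* Let $\mathbb P_0$ be the law of the transcript on the constant task $1/2$, and $\mathbb P_i$ its law on the task $1/2+\alpha\mathbf 1_{B_i}$. On the latter task the sub-optimality is $\alpha(\mathrm{occ}(B_i)-d^{\hat\pi}(B_i))$. Markov's inequality shows that the event $E_i=\{d^{\hat\pi}(B_i)\ge\tau/2\}$ has $\mathbb P_i(E_i)\ge1/2$.

Since $d^{\hat\pi}(R)\le H\rho$, at most $64H$ of these events hold at once. Also, $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\alpha^2H\rho n$. The inequalities of Pinsker and Cauchy–Schwarz give
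$$m/2\le\sum_i\mathbb P_i(E_i)\le64H+\sqrt{2m\alpha^2H\rho n}.$$
Hence $m\le256H+32\alpha^2H\rho n$. As $\alpha^2\rho n=128^2n\epsilon^2/\rho$, we obtain
$$|Z|\le mw\le CH^3(1+n\epsilon^2/\rho)^2.$$

*The remainder is hard to reach.* Apply Lemma A.1 to $R'=R\setminus Z$, and write $\mathcal T$ for the transcript. Pinsker's inequality and the independence of the signs give
$$\mathbb E\|\mu\|_2^2\le2\sum_xI(\sigma_x;\mathcal T)\le2I(\sigma;\mathcal T)\le2\,\mathbb E_\sigma\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le8\alpha^2H\rho n .$$

By maximality, the $w$ largest entries of $d^{\hat\pi}$ on $R'$ sum to less than $\tau$. Each of the other entries is therefore at most $\tau/w$, and together they sum to at most $H\rho$. It follows that
$$\mathbb E\sum_{x\in R'}d^{\hat\pi}(x)\mu_x\le\tau+\sqrt{H\rho\tau/w}\;\mathbb E\|\mu\|_2\le2\tau .$$
Lemma A.1 now gives $\mathrm{hit}(R')\le2\epsilon/\alpha+4\tau<\rho/2$. ∎

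**Proof of Lemma 4.4.** Let $Q^k,V^k,\pi_k$ be the quantities used in episode $k$. The values $V^k$ are nonincreasing in $k$. A target at $x$ in episode $k$ lies in $[0,H]$ and has conditional mean $r(x)+PV^k(x)$.

Index the pairs by the order of their first visit. There are at most $HN$ indices and at most $N$ batches per index. Apply the Azuma–Hoeffding inequality and a union bound. Except with probability $2HN^2e^{-2\iota}\le1/(H^2N)$, the mean target of every completed $j$-th batch is within $H\sqrt\iota/j$ of the average of its conditional means. Call this the good event. On it, induction over the updates gives $Q^k\ge Q^*$, and so $V^k(s_1)\ge J^*$.

Let $\delta_k(x)=(Q^k(x)-r(x)-PV^k(x))_+$. Telescope $V^k$ along episode $k$ until the first pair outside $Z$, and bound the value there by $H$. This gives
$$V^k(s_1)\le J(\pi_k)+\sum_{x\in Z}d^{\pi_k}(x)\delta_k(x)+H\,\mathrm{hit}(\mathcal X\setminus Z).\tag{3}$$
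In expectation, the middle terms add up to the sum of $\delta_k(x)$ over the actual visits to pairs in $Z$.

Fix a visited pair $x$. It starts $m\le3N_x^{1/3}$ batches. Let $z_j$ be the value of $PV^k(x)$ at the first visit of batch $j$, and set $z_{m+1}=0$. Then $H\ge z_1\ge\dots\ge z_{m+1}$. On the good event, each visit in batch $j\ge2$ satisfies
$$\delta_k(x)\le z_{j-1}-z_{j+1}+\frac{2H\sqrt\iota}{j-1}.$$
The sum over all visits to $x$ is thus at most
$$H+2Hm^2+\sum_{j=2}^m\frac{2H\sqrt\iota\,j^2}{j-1}\le CH\sqrt\iota\,N_x^{2/3}.$$
Sum (3) over $k$ and take expectations. The complement of the good event contributes at most $(HN+H^2N)/(H^2N)\le2$. ∎

**Proof of Theorem 4.1.** Start from $R_0=\mathcal X$. While $\rho_j=\mathrm{hit}(R_j)\ge512\epsilon$, take $Z_j\subseteq R_j$ from Lemma 4.3 and set $R_{j+1}=R_j\setminus Z_j$. By (2), this stops after $O(L)$ steps, and
$$|Z_j|\rho_j^2\le CH^3(\rho_j+n\epsilon^2)^2\le CH^3(n\epsilon^2)^2.$$

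The expected number of visits to $Z_j$ is at most $H\rho_jN$. The inequalities of Hölder and Jensen give
$$\mathbb E\sum_{x\in Z_j}N_x^{2/3}\le|Z_j|^{1/3}(H\rho_jN)^{2/3}\le CH^{5/3}(n\epsilon^2N)^{2/3}.$$

Apply Lemma 4.4 to $Z=\bigcup_jZ_j$, for which $\mathrm{hit}(\mathcal X\setminus Z)<512\epsilon$. The additive constant is absorbed by (2), which proves the regret bound. Dividing by $N$ proves the error bound. ∎

**Proof of Corollary 4.2.** Apply the theorem with $n=N$ and $\epsilon=B/N$. By (2), $B\ge c$, so the term $CHB$ is absorbed by the other term. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** Set $k=2^\ell$, $p=32H^{b+2}\epsilon$ and $q=\epsilon/(4H)$. For large $\ell$ we have $p+q\le1/2$.

*The family.* The actions are $0$ and $1$. The members are indexed by a password $\theta\in\{0,1\}^{2\ell}$. The last layer contains the cells $(i,j)$, with $i,j\in\{0,1\}^\ell$. From $s_1$, either action leads to one of three branches.

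- With probability $p$ the agent enters the *main branch* and takes $4\ell$ actions there. The state records only the first $\ell$ of them, which name a row $i$. The agent then moves to $(i,j)$ with $j$ uniform.
- With probability $q$ it enters the *side branch*, whose state records all $4\ell$ actions. Write them as $(\theta',i,j)$. The agent then moves to $(i,j)$ if $\theta'=\theta$, and to the sink otherwise.
- Otherwise it enters the *sink*, which has one state per layer and cannot be left.

*The pre-trained learner.* It is given a policy that enters $\theta$, and so it knows the password. It can then reach any pair of the main branch, and any pair at a cell, with probability at least $q$.

Let $\eta=\epsilon/(40Hp)$, which is an inverse polynomial in $H$. To *probe* a pair, aim at it for $\lceil CH/(q\eta^2)\rceil$ episodes. By the Chernoff and Hoeffding bounds, this estimates its reward within $\eta$, except with probability $e^{-10H}$. The learner proceeds as follows.

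1. It plays uniformly for $\lceil CH^3/\epsilon^2\rceil$ episodes. This estimates the rewards at $s_1$ and in the sink within $\epsilon/(16H)$.
2. It probes all pairs of the main branch, of which there are at most $2kH$.
3. In each row it draws $\lceil CH/\eta^2\rceil$ uniform cells and probes both actions. This estimates the row value $k^{-1}\sum_j\max_ar((i,j),a)$ within $2\eta$.
4. It selects the path through the main branch with the best estimated value, and probes both actions at every cell of that row.

The output follows the selected path and is greedy at $s_1$, in the sink and in the selected row. Each estimate fails with probability at most $e^{-10H}$, and there are $\mathrm{poly}(H)\,k$ of them. Since $1/\epsilon\le k\le e^{H/4}$, all succeed except with probability $\epsilon/(4H)$.

When they succeed, the main branch loses at most $5H\eta p=\epsilon/8$. The initial state and the sink lose at most $\epsilon/8$, and the side branch loses at most $qH=\epsilon/4$. The error is therefore at most $\epsilon$. As $1/\epsilon\le k$, the number of episodes is at most $H^{C_b}k/\epsilon$ for a suitable $C_b\ge b+3$.

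*Two reward distributions.* Let $\nu_0,\nu_1$ be the laws of $\mathrm{Bin}(2H,1/2)/(2H)$ conditioned on the two parities of the binomial variable. For any function $f$, their means differ by
$$\pm\,2^{1-2H}\sum_{j=0}^{2H}(-1)^j\binom{2H}{j}f\Big(\frac j{2H}\Big).$$
This is a finite difference of order $2H$, so it vanishes for polynomials of degree below $2H$.

For $f(u)=(u-1/2)_+$, the second difference on this grid equals $1/(2H)$ at the midpoint and zero elsewhere. Labeling the two laws suitably, we obtain
$$\Delta:=\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f=\frac{1}{4H}\,4^{-(H-1)}\binom{2H-2}{H-1}\ge\frac1{8H^{3/2}}.$$

*The lower bound.* Draw $\theta$ and a row $i^*$ uniformly. All rewards have mean $1/2$, except that action $1$ at cell $(i,j)$ has mean $u_{ij}$. Draw the $u_{ij}$ independently, from $\nu_1$ in row $i^*$ and from $\nu_0$ in the other rows.

Fix a learner from scratch with $N\le k^2/(8p)$ episodes. Let $\hat\imath$ be a row drawn by running its output in the main branch. Compare with a reference experiment in which all rows use $\nu_0$ and no password works.

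Call a transcript *uninformative* if $\theta$ is never entered in the side branch and every cell of row $i^*$ is visited fewer than $2H$ times. The likelihood of the rewards at such a cell is a polynomial in $u_{ij}$ of degree below $2H$. Hence, for fixed $(\theta,i^*)$, the two experiments give the same probability to each uninformative transcript.

In the reference experiment the transcript is independent of $(\theta,i^*)$. In that experiment:

- The password is entered with probability at most $qN/k^2\le1/8$.
- Row $i^*$ is visited more than $k$ times with probability at most $pN/k^2\le1/8$.
- Some cell receives $2H$ of the first $k$ visits to that row with probability at most $k\binom{k}{2H}k^{-2H}\le k/(2H)!$.
- The equality $\hat\imath=i^*$ holds with probability $1/k$.

For large $\ell$, it follows that $\hat\imath\ne i^*$ with probability at least $1/2$ in the true experiment.

Let $v_i=k^{-1}\sum_jf(u_{ij})$. By Hoeffding's maximal inequality, for large $\ell$,
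$$\mathbb E\max_i|v_i-\mathbb E[v_i\mid i^*]|\le\sqrt{\log(2k)/k}\le\Delta/8.$$
Each branch contributes a nonnegative amount to the error. The main branch alone contributes at least
$$p\,\mathbb E[v_{i^*}-v_{\hat\imath}]\ge p\,(\Delta/2-\Delta/4)>H^b\epsilon .$$
Some environment and task attain this average. Finally, $k^2/(8p)\ge H^{-3C_b}\epsilon n^2$ for large $\ell$. ∎

**Proof of Proposition 5.2.** The actions are $\pm1$. From $s_1$, the agent moves with probability $p$ to one of $k$ equally likely contexts, and otherwise to a neutral state. Layers $3,\dots,H$ consist of two chains that cannot be left, called good and bad.

The neutral state leads to each chain with probability $1/2$. In context $s$, action $a$ leads to the good chain with probability $1/2+\delta a\sigma_s$. The family is indexed by $\sigma\in\{\pm1\}^k$, and $\delta=c\min\{1,\sqrt{k/(pN)}\}\le1/4$.

A pre-trained learner plays uniformly, forms the empirical rewards $\hat r$, and plans in the true dynamics. Let $d$ be the occupancy of the uniform policy. Every policy has $d^\pi\le3d$, so the error is at most
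$$6\sum_xd(x)\,\mathbb E|\hat r(x)-r(x)|\le C\sum_x\min\{d(x),\sqrt{d(x)/n}\}.$$
The contexts contribute at most $C\min\{p,\sqrt{pk/n}\}$, and the other states contribute at most $CH/\sqrt n$.

For the lower bound, give reward $1$ on the good chain and $0$ elsewhere, and draw $\sigma$ uniformly. Flipping one sign changes the law of the transcript by a KL divergence of at most $C\delta^2pN/k\le1/2$. By Pinsker's inequality, the output takes the wrong action at each context with probability at least $1/4$. A wrong action costs $2\delta(H-2)$, so the error is at least $p\delta(H-2)/2$. ∎

### A.4 Proofs of Section 6.1

In this subsection $\iota=\log(2Hn)$. The algorithm of Jin et al. (2018) starts from $Q=H$, uses $V(s)=\min\{H,\max_aQ(s,a)\}$, and acts greedily. At the $t$-th visit to $x$, it sets
$$Q(x)\leftarrow(1-\eta_t)Q(x)+\eta_t\big(y+V(s')+C_0\sqrt{H^3\iota/t}\big),\qquad\eta_t=\frac{H+1}{H+t},$$
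where $C_0$ is a large constant. It outputs the policy of a uniformly chosen episode.

Put $\eta_t^i=\eta_i\prod_{j=i+1}^t(1-\eta_j)$. For $t\ge1$ these weights sum to one over $1\le i\le t$. Lemma 4.1 of Jin et al. (2018) states that
$$\frac1{\sqrt t}\le\sum_{i\le t}\frac{\eta^i_t}{\sqrt i}\le\frac2{\sqrt t},\qquad\sum_{i\le t}(\eta_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\eta_t^i=1+\frac1H.$$
We need their regret argument in a form that keeps the visit counts $N_x$.

**Lemma A.2.** *The regret of this algorithm over $n$ episodes is at most $C\sqrt{H^3\iota}\;\mathbb E\sum_x\sqrt{N_x}+1$.*

**Proof.** Let $x_h^k=(s_h^k,a_h^k)$ be the pair at layer $h$ of episode $k$, and let $\phi_h^k=(V^k-V^*)(s_h^k)$. After visits to a pair $x$ of layer $h$ in episodes $k_1,\dots,k_t$, with $t\ge1$,
$$Q(x)-Q^*(x)=\sum_{i\le t}\eta_t^i\Big(\phi_{h+1}^{k_i}+\zeta_i+C_0\sqrt{H^3\iota/i}\Big).$$
Here $\zeta_i=y_i+V^*(s_i')-Q^*(x)$ are martingale differences bounded by $H$.

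Index the pairs by their first visit, and apply Azuma's inequality and a union bound. Except with probability $1/(H^2n)$, we have $|\sum_i\eta^i_t\zeta_i|\le C_0\sqrt{H^3\iota/t}$ for all pairs and all $t$. On this event, induction gives $Q\ge Q^*$ and $\phi\ge0$. Moreover, if $x_h^k$ has $t\ge0$ earlier visits,
$$\phi_h^k+g(x_h^k)\le C\sqrt{H^3\iota/(t+1)}+\sum_{i\le t}\eta_t^i\phi_{h+1}^{k_i}.$$

Summed over $k$, the last term is at most $(1+1/H)\sum_k\phi_{h+1}^k$. Multiply the inequality for layer $h$ by $(1+1/H)^{h-1}\le e$ and sum over $h$. The terms in $\phi$ telescope, leaving
$$\sum_{k,h}g(x_h^k)\le C\sqrt{H^3\iota}\sum_x\sqrt{N_x}.$$
The claim follows from (1), since the failure event contributes at most $1$. ∎

**Proof of Theorem 6.1.** Let $\nu(x)\le n$ be the expected number of visits to $x$ under the fixed design. We first show that, if $R$ lies in one layer and $\nu\le t$ on $R$ for some $t\ge1$, then
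$$\mathrm{occ}(R)\le C\epsilon\,\iota\sqrt t.\tag{4}$$

Apply Lemma A.1 with $\alpha=c/(\iota\sqrt t)$. Let $T_x$ be the number of visits to $x$, and let $S_x$ be the sum of $2y-1$ over these visits. The count $T_x$ is a sum of independent indicators. For integers $u\ge6t$, it therefore satisfies
$$\Pr(T_x\ge u)\le\nu(x)^u/u!\le\nu(x)2^{-u}.$$
As $\nu(R)\le n$, all counts on $R$ are at most $Ct\iota$ except with probability $1/16$.

Condition on the counts and the signs, and apply Hoeffding's inequality to the at most $n$ visited pairs of $R$. Except with probability $1/16$, all of them satisfy $|S_x|\le2\alpha T_x+C\sqrt{T_x\iota}$.

The posterior mean is $\mu_x=\tanh(S_x\operatorname{artanh}2\alpha)$, so $|\mu_x|\le3\alpha|S_x|$. When both events hold and $c$ is small enough, this is at most $1/8$. Thus $\mathbb E\max_x|\mu_x|\le1/4$. Since $\mathrm{hit}(R)=\mathrm{occ}(R)$ within a layer, Lemma A.1 gives $\epsilon\ge\alpha\,\mathrm{occ}(R)/4$. This proves (4).

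Now split each layer into $Y_0=\{\nu\le1\}$ and the $O(\iota)$ sets $Y_j=\{2^{j-1}<\nu\le2^j\}$. For $j\ge1$ we have $|Y_j|\le2^{1-j}n\,\mathrm{occ}(Y_j)$. By (4), the visit counts of Q-learning satisfy
$$\mathbb E\sum_{x\in Y_j}\sqrt{N_x}\le\sqrt{|Y_j|\,n\,\mathrm{occ}(Y_j)}\le2^{(1-j)/2}n\,\mathrm{occ}(Y_j)\le Cn\epsilon\iota .$$
The same bound holds for $Y_0$, because $\sqrt{N_x}\le N_x$. Hence $\mathbb E\sum_x\sqrt{N_x}\le CHn\epsilon\iota^2$. Lemma A.2 and (2) complete the proof. ∎

### A.5 Proofs of Section 6.2

In this subsection $X=|\mathcal X|$ and $\iota=\log(Xn)$. We write $u\lesssim v$ for $u\le C(X\iota)^Cv$. Since $H\le X$, we may assume $n\ge X$. For nonnegative vectors, let $D(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2$. Then $\sqrt D$ is a metric, and
$$u_i\le2v_i+2(\sqrt{u_i}-\sqrt{v_i})^2.\tag{5}$$

We also use the time-uniform Chernoff bound. If $\xi_i\in[0,1]$ are adapted with conditional means $m_i$, then, except with probability $2e^{-u}$,
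$$\tfrac12\sum_{i\le j}m_i-u\ \le\ \sum_{i\le j}\xi_i\ \le\ 2\sum_{i\le j}m_i+u\qquad\text{for all }j.\tag{6}$$

**Lemma A.3 (Perturbation).** *Consider two models whose joint laws of reward and next state at $x$ are $K_x$ and $K_x'$. Let $D_x=D(K_x,K'_x)$. For every policy and starting state, the two trajectory laws have $D$ at most $H\sum_xd^\pi(x)D_x$. Consequently,*
$$D(d^\pi,d'^\pi)\le H^2\sum_xd^\pi(x)D_x .$$
*The same bounds hold with $d'^\pi$ on the right.*

**Proof.** Let the $j$-th hybrid use $K$ in the first $j$ layers and $K'$ afterwards. The value of $D$ between hybrids $j-1$ and $j$ is the sum of $d^\pi(x)D_x$ over layer $j$. The triangle inequality for $\sqrt D$ and Cauchy–Schwarz give the first claim. The second follows by applying data processing to each layer. The last follows by symmetry. ∎

**Proof of Theorem 6.2.** All the failure events below have total probability $O(1/n)$, so they add $O(H/n)$ to the error. If a step cannot be carried out, the learner outputs any policy.

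*Step 1: estimate the model with $n$ episodes.* Let $t_k(x)$ be the number of visits to $x$ before episode $k$. Form the empirical model of rewards and transitions, defined arbitrarily at unvisited pairs. Set
$$U_k(\pi)=\sum_x\frac{d^\pi(x)}{1+t_k(x)},$$
and define $\hat U_k$ in the same way in the empirical model. In episode $k$, play a maximizer $\pi_k$ of $\hat U_k$.

Each law $K_x$ has at most $X$ outcomes, and $D$ is bounded by the KL divergence. The method of types and a union bound give $D_x\lesssim1/(1+t_k(x))$ between the true and empirical models, for all $x$ and $k$. Lemma A.3 and (5) then give $U_k\lesssim\hat U_k$ and $\hat U_k\lesssim U_k$. Therefore
$$\max_\pi U_{n+1}(\pi)\le\max_\pi U_k(\pi)\lesssim U_k(\pi_k)\qquad\text{for all }k\le n.$$

The sum of $1/(1+t_k(x))$ over all actual visits is at most $X(1+\log n)$. Applying (6) to the per-episode sums divided by $H$ gives $\sum_kU_k(\pi_k)\lesssim1$. Thus the final empirical model satisfies
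$$\max_\pi\sum_xd^\pi(x)D_x\lesssim1/n.\tag{7}$$
By Lemma A.3, there is a known number $\beta$, with $\iota/n\le\beta\lesssim1/n$, such that its occupancies obey $D(d^\pi,\hat d^\pi)\le\beta/4$ for every $\pi$.

Let $\hat V$ be the optimal value function of the empirical model, and let $W=\hat V-V^*$. We claim that
$$\max_\pi\sum_sd^\pi(s)W(s)^2\lesssim1/n,\tag{8}$$
where $d^\pi(s)=\sum_ad^\pi(s,a)$.

Fix, in each of the two models, a Markov policy that is optimal from every state. The quantity $|W(s)|$ is at most the change in value at $s$, between the two models, of one of these two policies. By Lemma A.3, the square of that change is at most $H^3$ times the expected sum of $D_x$ along the policy's true trajectory from $s$.

Average over the states of layer $h$ under $\pi$. The resulting sum is bounded by (7), applied to the policy that follows $\pi$ until layer $h$ and then switches. Summing over the two policies and the $H$ layers proves (8).

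*Step 2: choose a black box.* Consider all CMPs whose occupancies satisfy $D(d'^\pi,\hat d^\pi)\le\beta/4$ for every $\pi$. This set contains $\mathcal M$. Choose in it a CMP $\mathcal M'$ that minimizes $\epsilon_n$ within $1/n$. Choose also a pre-trained learner $\mathcal L$ for $\mathcal M'$ that is optimal within $1/n$. Then $\mathcal L$ has error at most $\epsilon_n(\mathcal M)+2/n$ on every task in $\mathcal M'$, and
$$D(d^\pi,d'^\pi)\le\beta\qquad\text{for every }\pi.\tag{9}$$

Call $x$ *rare* if $\max_\pi d'^\pi(x)\le200X\beta$. Using the true model $P$, define
$$A(s,a)=r(s,a)+P\hat V(s,a)-\hat V(s).$$
Let $r'=1/2+A/(2H)$ on the pairs that are not rare, and $r'=1/2$ on the rare pairs.

A real visit to a non-rare pair yields a Bernoulli sample of $r'$: draw a bit with mean $1/2+(y+\hat V(s')-\hat V(s))/(2H)$. From now on, we store these bits in one queue per pair. The queues of rare pairs are filled with fair coins.

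*Step 3: simulate $\mathcal L$ with at most $9n$ episodes.* For each non-rare $x$, first play a maximizer of $d'^\pi(x)$ for $\lfloor n/X\rfloor$ episodes. By (5) and (9), this policy has $d^\pi(x)\ge99X\beta$. By (6) with $u=3\iota\le3\beta n$, each queue receives at least $21\beta n$ bits.

Now run $\mathcal L$ for $n$ virtual episodes, simulating the transitions from $\mathcal M'$ and reading the rewards from the queues. Before virtual episode $i$, fix the first unread bit of every queue. A pair is visited at most once per episode, so this turns the behavior of $\mathcal L$ in that episode into a known policy $\pi_i'$. After the virtual episode, play $\pi_i'$ eight times in the real environment and store the resulting bits.

By (5), (6) and (9), the number of bits read at a non-rare $x$ during the first $j$ rounds is at most
$$2\sum_{i\le j}d'^{\pi_i'}(x)+3\iota\le4\sum_{i\le j}d^{\pi'_i}(x)+4\beta n+3\iota .$$
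The number of bits added is at least $4\sum_{i\le j}d^{\pi_i'}(x)-3\iota$. The deficit is at most $10\beta n$, so no queue runs out.

To identify the law of the simulation, condition on Step 1 and pre-draw an infinite i.i.d. sequence of outcomes and bits for each pair. Let an ideal copy of $\mathcal L$ read the bits of these sequences in order. This copy runs exactly in $\mathcal M'$ with task $r'$. The real episodes only determine how much of each sequence is available, so our simulation agrees with the ideal copy unless a queue runs out. We output the simulated policy, and it suffices to analyze the ideal output $\hat\pi$.

*Step 4: transfer the guarantee.* Let $\pi^*$ be greedy for $Q^*$ at every state. The rare pairs have total $d'^\pi$-mass at most $200X^2\beta$, and $|A|\le H$. The guarantee of $\mathcal L$ thus gives
$$\mathbb E\langle d'^{\pi^*}-d'^{\hat\pi},A\rangle\le2H\epsilon_n(\mathcal M)+\kappa_1,\qquad\kappa_1\lesssim1/n.\tag{10}$$

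Write $A=-g+z$, where $z(s,a)=PW(s,a)-W(s)$. In the true environment, $\langle d^\pi,z\rangle=-W(s_1)$ for every $\pi$. Moreover $|z|\le2H$, and Jensen's inequality with (8) gives $\langle d^\pi,z^2\rangle\lesssim1/n$. Use the pointwise bound
$$|d'-d|\le2\sqrt d\,|\sqrt{d'}-\sqrt d|+(\sqrt{d'}-\sqrt d)^2.$$
Together with (9) and Cauchy–Schwarz, it yields
$$|\langle d'^\pi-d^\pi,z\rangle|\le2\sqrt{\beta\,\langle d^\pi,z^2\rangle}+2H\beta\lesssim1/n .$$

The contribution of $z$ to the left side of (10) is therefore $\lesssim1/n$ in absolute value. Also $\langle d'^{\pi^*},g\rangle=0$, because $\pi^*$ is greedy at every state. Hence
$$\mathbb E\langle d'^{\hat\pi},g\rangle\le2H\epsilon_n(\mathcal M)+\kappa_2,\qquad\kappa_2\lesssim1/n.$$
Finally, $0\le g\le H$, so (1), (5) and (9) give
$$\mathbb E[J^*-J(\hat\pi)]=\mathbb E\langle d^{\hat\pi},g\rangle\le2\,\mathbb E\langle d'^{\hat\pi},g\rangle+2H\beta\le4H\epsilon_n(\mathcal M)+2\kappa_2+2H\beta .$$
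The last two terms are $\lesssim1/n$, and the learner has used at most $10n$ episodes. ∎
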